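# An Eckart–Young–Mirsky Theorem for Bits, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit versions of Muon and Scion store a momentum matrix as accurate low-rank factors plus a coarse residual. We determine how much any storage format can gain from the singular values of a matrix when nothing is known about its singular vectors. For every shape other than $1\times1$, every spectrum $s$ and every budget of $B$ bits, the least worst-case error in any unitarily invariant norm is, up to an absolute constant factor, the norm of the clipped spectrum $\min(s_i,\tau_B)$. The level $\tau_B$ solves an explicit equation. One polynomial-time format, whose decoder is given the rounded spectrum, attains this error in all these norms at once.

Because the constant is large, we also prove an explicit bound. For sufficiently large matrices and a bounded number of bits per entry, uniform rounding with shared dither, followed by a new lossless code, is in expectation within 2.26 bits per entry of the best format for every spectrum and every such norm. We derive convergence and update-accuracy guarantees for linear-minimization-oracle (LMO) optimizers. Running times refer to real arithmetic.

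## 1 Introduction

Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025) compute each update from the singular vectors of an exponential moving average (EMA) of gradients. This EMA is as large as the model, so there is strong reason to store it in few bits. Fixed-width integer storage can distort the update badly. MuonGRASP (Wu et al., 2026) and SPARQ (Anonymous, 2026) therefore keep a leading subspace in 8 bits and the residual in 4 bits.

The analysis of SPARQ assumes a bound on the reconstruction error and obtains an error floor proportional to it. It leaves open how small that error can be, and whether a low-rank component plus a residual is the right representation. When the budget is a rank, the Eckart–Young–Mirsky theorem settles both questions: truncating the singular value decomposition (SVD) is optimal in every unitarily invariant norm (Mirsky, 1960). Memory, however, is measured in bits. This leads to the question:

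*"What is the best $B$-bit approximation of a matrix, and can one format achieve it in every unitarily invariant geometry?"*

**Contributions.** (1) For matrices with a given spectrum and unknown singular vectors, we answer this question up to an absolute constant factor in the error, with no increase in the budget (Theorem 4.3). The lower bound applies to arbitrary codebooks, and the upper bound is constructive. (2) For large matrices at bounded bit rates, all but 2.26 bits per entry of the possible gain can be recovered losslessly after ordinary dithered rounding (Theorem 4.7). (3) For unitarily invariant LMO geometries, the first format minimizes the worst-case loss of descent in the next step, up to a constant factor. If the longer side has length at least $2b$, then $b=\log_2(1/\alpha)+O(1)$ bits per entry and one scale remove the quantization floor from unconstrained Scion with momentum $\alpha$ (Section 4.3).

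## 2 Preliminaries

Matrices are real and $m\times n$, with $m\le n$ and $n\ge2$. We write $s(A)$ for the nonincreasing vector of singular values, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and nuclear norms. The letter $N$ denotes any unitarily invariant norm, that is, a norm depending only on $s(A)$. We also apply $N$ to vectors of singular values, and $\mathbf 1$ is the all-ones vector.

Logarithms are binary, and $\log^+=\max(\log,0)$. The letters $C,c$ denote positive absolute constants that may change from line to line. Running time counts real arithmetic operations, with rounding, elementary functions and the SVD as primitives.

The *orbit* of a spectrum is $\mathcal O(s)=\{A:s(A)=s\}$. A *random point* of the orbit has independent Haar-distributed left and right singular vectors. A $B$-bit format can output at most $2^B$ matrices, which form its *codebook*. Competing codebooks may be designed for the particular $s$ and $N$, with unlimited computation.

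### 2.1 What a Spectrum Costs

Define the rate function

$$R_s(\tau)=\sum_{i=1}^m (n-i)\log^+\frac{s_i}{\tau}+\sum_{i<j}\log^+\frac{s_i-s_j}{\tau}.\tag{1}$$

The first sum pays for the $i$th right singular vector, which has $n-i$ degrees of freedom once its predecessors are known. The second pays for distinguishing the left singular vectors from each other, which matters only when their singular values differ by more than $\tau$.

For $s\ne0$ and $B\ge0$, let $\tau_B\in(0,s_1]$ be the unique solution of $R_s(\tau_B)=B$. Write $s\wedge\tau=(\min(s_i,\tau))_i$ and $\Lambda_x(t)=\sum_i\log^+(x_i/t)$. For $t\le\tau$,

$$R_s(t)-R_s(\tau)\ \ge\ \sum_i(n-i)\log^+\frac{s_i\wedge\tau}{t}\ \ge\ \frac n4\,\Lambda_{s\wedge\tau}(t).\tag{2}$$

The last step is Chebyshev's sum inequality: both factors are nonincreasing in $i$, and $n-i$ has mean at least $n/4$.

## 3 Two Formats for Matrix-Shaped States

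We use two subroutines. Their encoders use private randomness and run in expected polynomial time. Their decoders are deterministic, and their error bounds always hold.

**Lemma 3.1 (Rounded factors).** *Let $t>0$ be known to the decoder, and let $X$ have $K$ singular values above $t$. A prefix-free description of at most $(m+n+1)\Lambda_{s(X)}(t)+CKn+1$ bits determines a matrix $\widehat X$ of rank at most $K$ with $\|X-\widehat X\|_{\rm op}\le4t$.*

**Lemma 3.2 (Rounded subspace).** *Let $k_1,k_2\ge1$ and $\gamma\in(0,1]$ be known to the decoder, and let $\mathcal V\subset\mathbb R^{k_1+k_2}$ have dimension $k_1$. With $k_1k_2(\log(1/\gamma)+C)$ bits one can describe a subspace $O\mathcal V$, where $O$ is orthogonal, known to the encoder, and $\|O-I\|_1\le2\gamma\min(k_1,k_2)$.*

The first format splits the spectrum recursively. Whenever it rounds a subspace, it rotates the matrix so that the rounded subspace becomes exact. Later steps then work in smaller spaces.

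**Algorithm 1: Bisection format.** Input: $A=U\operatorname{diag}(s)V^\top$ with $U$ of size $m\times m$, and a level $\tau>0$.

1. Let $K=\#\{i:s_i>\tau\}$, and let $A_K$ be the rank-$K$ truncation of $A$. If $K=0$, return zero. Put $z_i=\lfloor s_i/\tau\rfloor$ for $i\le K$, $z_i=0$ otherwise, and $Z=\operatorname{diag}(z)$. Choose an integer shift $0\le h\le 2z_1$ as in Appendix B.4. The *header* is $(\tau,z,h)$.
2. Set $H=UZU^\top$. Starting from a dyadic interval containing all $z_i+h$, bisect recursively. Suppose an interval of length $2^l$ has $k_1,k_2\ge1$ of these values in its two halves. Inside the corresponding spectral subspace of $H$, describe the subspace of one half by Lemma 3.2 with $\gamma=2^{-l}(k_1+k_2)/m$. Replace $H$ by $OHO^\top$.
3. The decoder now knows $H=\widehat UZ\widehat U^\top$. Let $w_1,\dots,w_m$ be the columns of $W=VU^\top\widehat U$. For $i=1,\dots,K$, describe the line through $w_i$ inside $\{w_1,\dots,w_{i-1}\}^\perp$ by Lemma 3.2 with $\gamma=1/z_i$. Apply $O$ to $w_i,\dots,w_m$ and store the sign of $w_i$. If $i=n$, only the sign is needed.
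4. Put $A'=\tau\widehat UZW^\top$. Describe $X=A_K-A'$ by Lemma 3.1 with $t=\tau$, and return $\widehat A=A'+\widehat X$.

The second format rounds every entry with the same step and predicts each row from the singular subspaces of the preceding rows. Put $L=\lceil n^{5/6}\rceil$. For row $i$ of a matrix $X$, let $\Pi_1,\dots,\Pi_L$ be the spectral projections of $X_{<i}^\top X_{<i}$ for the intervals $[(l-1)/L,l/L)$, with the last interval extended to infinity. Let $d_l$ be their ranks. Given positive radii $\omega=(r_{il})$, let $q_\omega$ be the density under which row $i$, conditionally on the preceding rows, is centered Gaussian with covariance

$$\sum_{l:\,d_l>0}\frac{r_{il}^2}{d_l}\,\Pi_l.\tag{3}$$

For $\|X\|_{\rm op}\le1$ with rows $x_i$, define $\omega(X)$ by letting $r_{il}$ be the least positive multiple of $1/n$ that is at least $|\Pi_lx_i|$. Storing it takes $mL\lceil\log n\rceil$ bits.

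**Algorithm 2: Predictive format.** Input: $A$ with $n$ large. The step $\Delta$ and independent uniform dithers $\xi_{ij}\in[0,1)$ are shared with the decoder. Put $\tau=\Delta\sqrt n$.

1. Round $A_{ij}$ to the nearest point $Y_{ij}$ of $\Delta(\mathbb Z+\xi_{ij})$. The remaining steps store $Y$ losslessly.
2. Among integers $j\in[\log\log n,\frac1{30}\log n]$, store one minimizing $j\cdot\#\{i:s_i>2^j\tau\}$, and put $\kappa=2^j$. Describe $U\operatorname{diag}((s_i-\kappa\tau)_+)V^\top$ by Lemma 3.1 with $t=\tau/\kappa$. Call the result $Y_0$.
3. Put $X=(Y-Y_0)/(2\kappa\tau)$. Each entry lies on a known grid in $[-1,1]$. Store a flag saying whether $\|Y-A\|_{\rm op}>\tau$. If so, store the grid indices directly and stop.
4. Store $\omega=\omega(X)$. Arithmetic-code the entries in row order, using the conditional densities of $q_\omega$ normalized over their grids.

## 4 Theoretical Analysis

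We first characterize the optimal error, then bound the redundancy of uniform rounding, and finally return to LMO optimizers. Appendix B contains all proofs.

### 4.1 The Optimal Error for Every Spectrum

**Lemma 4.1.** *Apart from its header, Algorithm 1 uses at most $R_s(\tau)+C_1Kn$ bits, where $C_1$ is absolute. It satisfies $\|A-\widehat A\|_{\rm op}\le5\tau$ and $N(A-\widehat A)\le17N(s\wedge\tau)$ for every $N$. If $s_1\le2^n\tau$, the same bit bound covers the header except for one scale.*

**Lemma 4.2.** *For a random point $A$ of $\mathcal O(s)$, every matrix $Y$ and every $\tau>0$,*

$$\Pr\big(\|A-Y\|_{\rm op}\le\tau/4\big)\le2^{-R_s(\tau)}.$$

**Theorem 4.3 (Eckart–Young–Mirsky for bits).** *There is an absolute constant $C$ such that the following hold for all $m\le n$ with $n\ge2$, all $s\ne0$ and all $B\ge0$.*

*(i) With a header depending only on $(s,B)$, Algorithm 1 stores every $A\in\mathcal O(s)$ in at most $B$ bits, in expected time polynomial in $n$ and $B$, and*

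$$N(A-\widehat A)\le C\,N(s\wedge\tau_B)\quad\text{for every unitarily invariant }N.$$

*If $s_1\le2^n\tau_B$, the header fits in the same $B$ bits, except for one power-of-two scale.*

*(ii) For any codebook $\mathcal C$ of at most $2^B$ matrices, a random point $A$ of $\mathcal O(s)$ satisfies, with probability at least $1-2^{-n}$,*

$$N(A-Y)\ge C^{-1}N(s\wedge\tau_B)\quad\text{for every }Y\in\mathcal C\text{ and every unitarily invariant }N.$$

A rank budget removes the leading singular values from the error. A bit budget clips them to a common level.

**Corollary 4.4.** *For $2\le b\le n/2$, Algorithm 1 stores any matrix using $bmn$ bits and one scale, with $N(A-\widehat A)\le C2^{-b}N(A)$ for every $N$.*

### 4.2 Near-Optimality of Uniform Rounding

The model in Eq. 3 records only how the energy of a row is divided among the $\Pi_l$. This nearly determines the effect of the row on the Ky Fan norms $\|A\|_{(k)}=\sum_{i\le k}s_i(A)$.

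**Lemma 4.5.** *Let $\|M\|_{\rm op}\le1$ and $|x|\le1$, and form $\Pi_1,\dots,\Pi_L$ from $M^\top M$. If $|\Pi_lx'|=|\Pi_lx|$ for all $l$, then appending the row $x$ or the row $x'$ to $M$ gives matrices whose Ky Fan norms differ by at most $CL^{-1/5}$.*

As a result, this one model competes with the uniform distribution on every invariant set.

**Lemma 4.6.** *Let $\|X\|_{\rm op}\le1$ and $0<\varepsilon\le1$. Let $\mathcal S$ be a measurable union of orbits inside the spectral ball of radius $2$, and suppose it contains the spectral ball of radius $\varepsilon$ around $X$. Then*

$$-\log q_{\omega(X)}(X)\le\log\operatorname{vol}\mathcal S+Cmn^{5/6}(\log n+\varepsilon^{-2}).$$

**Theorem 4.7.** *For every $b>0$ there is $n_0(b)$ such that the following holds for $n\ge n_0(b)$ and $m\le n$. Run Algorithm 2 on any $A$ with any step $\Delta$. For a unitarily invariant norm $N$, put $\delta=\mathbb E\,N(Y-A)$. Suppose some codebook of at most $2^B$ matrices, with $B\le bmn$, approximates every point of $\mathcal O(s(A))$ within $\delta$ in $N$. Then the expected length of Algorithm 2 is at most*

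$$B+2.26\,mn.$$

*For the Frobenius norm, $2.26$ can be replaced by $1.26$.*

Algorithm 2 knows neither $N$ nor the codebook. Its errors are independent and uniform on $[-\Delta/2,\Delta/2]$ for every input, so it is also unbiased.

### 4.3 Convergence and Spectral-LMO Sensitivity

Let $\|\cdot\|$ be unitarily invariant with dual norm $\|\cdot\|_*$, and let $\mathrm{lmo}(G)$ minimize $\langle G,\cdot\rangle$ over its unit ball. Fix $\alpha\in(0,1)$. Unconstrained Scion with stored state $\widehat M_k$ is

$$M_k=\alpha g_k+(1-\alpha)\widehat M_{k-1},\qquad W_{k+1}=W_k+\gamma\,\mathrm{lmo}(M_k).\tag{4}$$

Let $G_k=\alpha g_k+(1-\alpha)G_{k-1}$ be the exact EMA of the same gradients, with $G_1=M_1=g_1$.

**Proposition 4.8.** *Suppose a state $A\in\mathcal O(s)$, $s\ne0$, is mapped to one of at most $2^B$ values. A direction $D$ with $\|D\|\le1$ is then computed from this value and the next gradient $g$. Put $G=(1-\alpha)A+\alpha g$. Over all deterministic rules of this kind, the least possible value of*

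$$\sup_{A,g}\ \langle G,\,D-\mathrm{lmo}(G)\rangle$$

*is within an absolute constant factor of $(1-\alpha)\|s\wedge\tau_B\|_*$. Algorithm 1 followed by the usual LMO attains this order.*

**Proposition 4.9.** *Let $f\ge f^\star$ satisfy $\|\nabla f(W)-\nabla f(W')\|_*\le L_f\|W-W'\|$. Store the state by Corollary 4.4 with $\log(1/\alpha)+C\le b\le n/2$. Then, for every gradient sequence,*

$$\frac1T\sum_{k=1}^T\|\nabla f(W_k)\|_*\le3\left(\frac{f(W_1)-f^\star}{\gamma T}+\frac{L_f\gamma}2\right)+\frac4T\sum_{k=1}^T\|G_k-\nabla f(W_k)\|_*.$$

Exact storage gives this bound with $1$ and $2$ in place of $3$ and $4$. The last sum is the usual momentum error, so storage contributes no additive term and no dimension factor.

**Proposition 4.10.** *Fix $u>0$ and run Eq. 4 with Algorithm 1 at level $\tau=\alpha u/5$. Suppose $\|G_k\|_{\rm op}+u\le2^n\tau$ for all $k$. Then $\|M_k-G_k\|_{\rm op}\le u$, and step $k$ stores at most*

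$$R_{s(G_k)}(u)+mn(\log(1/\alpha)+C)$$

*bits. For the spectral LMO, with no rank assumption,*

$$\|\mathrm{lmo}(M_k)-\mathrm{lmo}(G_k)\|_F^2\le8\sum_i\min\{1,\,u^2/s_i(G_k)^2\}.$$

By Lemma 4.2, $R_{s(G_k)}(u)$ bits are needed to store an arbitrary matrix of that spectrum even once to spectral accuracy $u/4$.

## 5 Examples

**Rank one.** Here $R_s(\tau)=(m+n-2)\log^+(s_1/\tau)$, so the optimal relative error is of order $2^{-B/(m+n-2)}$.

**Orthogonal matrices.** For $m=n$ and $s=\mathbf 1$, the second sum in Eq. 1 vanishes. The optimal relative error is of order $2^{-2B/(n(n-1))}$.

**Power laws.** Let $s_i=i^{-a}$ with $a>0$, and let $0<\eta\le1$. Since $\sum_i\log(m/i)\le m\log e$,

$$R_s(\eta s_m)\le\sum_i(m+n-2i)\log\frac{s_i}{\eta s_m}\le mn\big(\log(1/\eta)+3a\big).$$

Thus a number of bits per entry independent of $m$ makes the spectral error smaller than the *smallest* singular value, although the condition number is $m^a$. If the exact EMAs have this spectrum, Proposition 4.10, under its range condition, preserves every update to relative Frobenius error $3\eta$ with $\log(1/(\alpha\eta))+3a+C$ bits per entry.

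## 6 Conclusion

When singular vectors are unknown, the clipped spectrum gives the best $B$-bit error in every unitarily invariant norm, up to an absolute constant. For large matrices at bounded rates, dithered uniform rounding with lossless coding comes within 2.26 bits per entry of the optimum in expectation. The constant in Theorem 4.3 and the threshold $n_0(b)$ are very large, and we have run no experiments, so we make no claim about performance at 4 bits on current models. The lower bounds do not apply when further structure in the singular vectors is known.

## A Related Work

**Low-rank and mixed-precision formats.** Saha et al. (2023) bound the error of quantized low-rank factors. Amestoy et al. (2023) match the precision of a singular vector to its singular value, and Carson et al. (2026) allocate integer bit widths by component. Lemma 3.1 is a version of this idea. It pays about $m+n$ bits per digit of each active component, which for a full-rank square matrix can be twice the rate in Eq. 1 or more. Theorem 4.3 removes this loss and supplies a converse against all codebooks. Describing an orthonormal frame in successively smaller spaces is familiar from channel feedback (Roh & Rao, 2007), and randomly shifted dyadic grids are a standard device.

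**Metric entropy.** The closest mathematical results are those of Szarek (1998), who estimates covering numbers of Grassmannians and related homogeneous spaces in unitarily invariant metrics, and Hinrichs et al. (2017), who determine entropy numbers between Schatten balls. Theorem 4.3 treats each orbit separately, with constants independent of its scales, gaps and multiplicities. The logarithmic interaction in Eq. 1 is a truncated form of the one in free entropy (Voiculescu, 1994). Clipping also appears in Gaussian reverse water-filling and in the sequence-space estimates of Edmunds & Netrusov (1998).

**Universal quantization.** Ziv (1985) showed that dithered rounding with an ideal entropy coder is within 0.754 bits per sample of optimal for squared error. Theorem 4.7 follows his strategy. Its new ingredient is an efficient coder that competes with every invariant set of matrices. Estimating a transform from decoded data is backward adaptation (Goyal et al., 2000), and Lemma 4.6 is a matrix analogue of the method of types. Harbuzova et al. (2026) study universality over quadratic metrics for a Gaussian source.

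**Low-bit LMO optimizers.** Tang et al. (2025) analyze Muon under entrywise relative errors, with mantissa length logarithmic in the horizon. The drift recursion in Appendix B.11 is that of SPARQ, and the descent argument follows Pethick et al. (2025). The update bound uses a residual argument in the style of Davis & Kahan (1970).

## B Complete Theoretical Analysis

### B.1 Theoretical Preliminaries

**(F1) Invariant norms** (Bhatia, 1997). If $\|x\|_{(k)}\le\|y\|_{(k)}$ for all $k$, then $N(x)\le N(y)$. In particular, $N(x)\ge N(\mathbf 1)\frac1m\sum_ix_i$ for $x\ge0$. Moreover,

$$\|x\|_{(k)}=\inf_{t>0}\Big[kt+\sum_i(x_i-t)_+\Big],\qquad N\big(s(X)-s(Y)\big)\le N(X-Y).$$

**(F2) Rice coding.** An array of $d$ integers with root mean square (RMS) at most a known $\rho\ge1$ has a prefix-free code of at most $d(\log\rho+4)$ bits. Store each sign and the lowest $\lceil\log\rho\rceil$ bits directly, and the remaining quotient in unary.

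**(F3) Stochastic rounding.** A matrix with both sides at most $k$ and independent centered entries in $[-1,1]$ has expected spectral norm at most $C\sqrt k$ (Vershynin, 2018, Section 4.4). Hence unbiased rounding with step $ct/\sqrt k$ has spectral error at most $t$ with probability at least $1/2$. The encoder repeats the rounding until this holds.

**(F4) SVD coordinates** (Edelman & Rao, 2005). The volume of a union of orbits is a constant depending on $(m,n)$ times the integral, over its spectra $t$, of

$$J(t)=\prod_{i<j}(t_i^2-t_j^2)\prod_it_i^{\,n-m}.$$

### B.2 Proof of Lemma 3.1

Let $U\Sigma V^\top$ be the rank-$K$ truncation of $X$. Store $l_i=\lceil\log(s_i(X)/t)\rceil\ge1$ in unary for $i\le K$, followed by a terminating bit. Put $D=\operatorname{diag}(2^{l_i}t)$. By (F3), round $U\Sigma$ and $VD$ with step $ct/\sqrt n$, so that the errors $E_1,E_2$ have spectral norm at most $t$. Set

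$$\widehat X=(U\Sigma+E_1)D^{-1}(VD+E_2)^\top.$$

Each of $E_1V^\top$, $U\Sigma D^{-1}E_2^\top$, $E_1D^{-1}E_2^\top$ and the discarded tail has spectral norm at most $t$. The integer columns with index $i$ have RMS at most $C2^{l_i}\sqrt{n/m}$ and $C2^{l_i}$. By (F2) and $m\log(n/m)\le n$, they cost at most $(m+n)l_i+Cn$ bits together. ∎

### B.3 Proof of Lemma 3.2

Passing to complements if necessary, assume $k_1\le k_2$, and put $k=k_1+k_2$. Round an orthonormal basis of $\mathcal V$ to spectral error $1/2$. This costs $Ck_1k\le2Ck_1k_2$ bits. Every unit vector of $\mathcal V$ is within $1/2$ of the span $\mathcal V_0$ of the rounded basis. In orthonormal bases of $\mathcal V_0$ and $\mathcal V_0^\perp$ computed by the decoder, $\mathcal V$ is therefore the graph of a $k_2\times k_1$ matrix $X$ with $\|X\|_{\rm op}\le1$.

Round $X$ to the nearest multiples of $\gamma/\sqrt k$. The integers have RMS at most $2/\gamma$, which gives the bit count. Also $\|X-\widehat X\|_F\le\gamma\sqrt{k_1}/2$.

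An orthonormal basis of $\mathcal V$ has the form $\binom IXT$ with $\|T\|_{\rm op}\le1$. Comparing it with $\binom I{\widehat X}T$ shows that the principal angles between the two graphs satisfy $\sum_j\sin^2\theta_j\le\|X-\widehat X\|_F^2$. Let $O$ rotate through $\theta_j$ in each principal plane. Then

$$\|O-I\|_1=4\sum_j\sin(\theta_j/2)\le2\sqrt{2k_1}\,\|X-\widehat X\|_F\le2\gamma k_1.\qquad∎$$

### B.4 Proof of Lemma 4.1

Scale so that $\tau=1$, and assume $K\ge1$. Call a pair $i<j$ *split* if $z_i\ne z_j$. A split pair has $i\le K$, so there are at most $Km$ of them. It also has $z_i-z_j\le s_i-s_j+1$.

*The shift.* Let $2^d$ be the least power of two exceeding $z_1$, and draw $h$ uniformly from $\{0,\dots,2^d-1\}$. For a split pair, let $2^{l_{ij}}$ be the length of the smallest dyadic interval containing $z_i+h$ and $z_j+h$. Then $\Pr(l_{ij}>l)\le(z_i-z_j)2^{-l}$ for $l\le d$, and this probability is zero for $l>d$. Thus $l_{ij}-\log(z_i-z_j)$ is nonnegative with mean at most $3$. At least half of the shifts therefore satisfy

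$$\sum_{\rm split}l_{ij}\le\sum_{i<j}\log^+(s_i-s_j)+7Km.\tag{5}$$

Fix one. This choice involves only the spectrum.

*Step 2.* Consider a node with $k=k_1+k_2$. It separates exactly $k_1k_2$ split pairs. Each has $l_{ij}=l$ and $j-i<k$. The total cost is thus at most

$$\sum_{\rm split}\Big(l_{ij}+\log\frac m{j-i}+C\Big)\le\sum_{i<j}\log^+(s_i-s_j)+CKm,$$

by Eq. 5 and $\sum_{r\le m}\log(m/r)\le m\log e$.

On the subspace of the node, $H$ is within $2^{l-1}$ of a multiple of the identity. Conjugation by $O$ therefore changes $H$ by at most $2^l\|O-I\|_1\le4k_1k_2/m$ in nuclear norm. The total change is at most $4K$. Rotations at descendant nodes preserve the subspaces already described, so the decoder ends up knowing every eigenspace of $H$.

*Step 3.* Initially $\widehat UZW^\top=HUV^\top$, which is within $4K$ of $UZV^\top$ and within $5K$ of $A_K$ in nuclear norm. The columns of $W$ remain orthonormal throughout. The $i$th rotation affects only rows $i,\dots,m$ of $ZW^\top$, which form a matrix of spectral norm $z_i$. It changes the nuclear-norm error by at most $z_i\|O-I\|_1\le2$ and costs at most $(n-i)(\log s_i+C)+1$ bits. Hence $\|A_K-A'\|_1\le7K$, and the cost so far is at most $R_s(1)+CKn$.

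*Step 4.* The matrix $X$ has rank at most $2K$, and $\Lambda_{s(X)}(1)\le\|X\|_1\le7K$. Lemma 3.1 therefore costs $CKn$ bits. Afterwards $A_K-\widehat A$ has rank at most $4K$ and spectral norm at most $4$. It is a sum of four matrices of rank at most $K$ and spectral norm at most $4$, so $N(A_K-\widehat A)\le16N(s\wedge1)$. Adding the tail $A-A_K$ proves both error bounds.

If $s_1\le2^n$, the integers $K,z_1,\dots,z_K,h$ take $O(Kn)$ bits. The case $K=0$ is signaled by a reserved value of the scale. ∎

### B.5 Proof of Lemma 4.2

We use induction on $m$, allowing all $0\le m\le n$. If $m=0$, $n=1$ or $s_1\le\tau$, then $R_s(\tau)=0$ and there is nothing to prove. Put $\varepsilon=\tau/4$. If the event is nonempty, the singular values $y_j$ of $Y$ satisfy $|y_j-s_j|\le\varepsilon$.

Write $A=s_1uv^\top+A'$, where $u,v$ are independent uniform unit vectors. The event implies

$$|Y^\top u-s_1v|\le\varepsilon,\qquad|Yv-s_1u|\le\varepsilon.\tag{6}$$

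These inequalities give $|(YY^\top-s_1^2I)u|\le(2s_1+\varepsilon)\varepsilon\le3s_1\varepsilon$. Express $u$ in the left singular basis of $Y$. Since $|y_j^2-s_1^2|\ge s_1|y_j-s_1|$, we obtain

$$\sum_j(s_1-s_j)^2u_j^2\le(3\varepsilon+\varepsilon)^2=\tau^2.$$

With $b_j=\max(1,(s_1-s_j)/\tau)$, it follows that $\sum_jb_j^2u_j^2\le2$. Computing the volume of an ellipsoid in polar coordinates gives $\mathbb E(\sum_jb_j^2u_j^2)^{-m/2}=\prod_jb_j^{-1}$. By Markov's inequality, this condition on $u$ has probability at most $2^{m/2}\prod_jb_j^{-1}$.

Given $u$, Eq. 6 puts $v$ within $\varepsilon/s_1$ of a fixed line. The squared distance from $v$ to a line has law $\mathrm{Beta}(\frac{n-1}2,\frac12)$, whose distribution function is at most $x^{(n-1)/2}$. Since $2^{m/2}\le4^{n-1}$, Eq. 6 has probability at most

$$(\tau/s_1)^{n-1}\prod_jb_j^{-1}.$$

This accounts for exactly the terms of Eq. 1 with $i=1$.

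Given $(u,v)$, the matrix $A'$ is a random point of the $(m-1)\times(n-1)$ orbit of $(s_2,\dots,s_m)$ on $u^\perp\times v^\perp$. The event forces it to lie within $\varepsilon$ of the compression of $Y$ to these spaces. The induction hypothesis supplies the remaining terms. ∎

### B.6 Proof of Theorem 4.3

(i) Let $\tau$ be the least power of two that is at least $2^{4C_1}\tau_B$. By Eq. 2, $B-R_s(\tau)\ge\frac n4\cdot4C_1K=C_1Kn$. Lemma 4.1 gives the bit bound, and

$$N(A-\widehat A)\le17\cdot2^{4C_1+1}N(s\wedge\tau_B).$$

(ii) The idea is to encode the error itself. If that were too cheap, the two descriptions together would contradict Lemma 4.2.

Put $x=s\wedge\tau_B$. Applied with threshold $t/16$ to a matrix with spectrum $y$, Lemma 3.1 attains spectral error $t/4$ with at most $C_2n\Lambda_y(t/32)+1$ bits, where $C_2\ge1$ is absolute. Here we used that each $y_i>t/16$ contributes at least $1$ to $\Lambda_y(t/32)$.

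For $t=2^{-j}\tau_B$, let $\mathcal B_j$ be the event that some $Y\in\mathcal C$ has

$$8C_2\,\Lambda_{s(A-Y)}(t/32)\le\Lambda_x(t).$$

On this event, $A$ is within $t/4$ of one of at most $2^{B+n\Lambda_x(t)/8+1}$ fixed matrices. Equation 2 gives $R_s(t)\ge B+n\Lambda_x(t)/4$. Also $\Lambda_x(t)\ge j$, because $x_1=\tau_B$. Lemma 4.2 now yields $\Pr(\mathcal B_j)\le2^{1-nj/8}$. For $n\ge2$, these probabilities sum over $j\ge24$ to at most $2^{-n}$.

Suppose none of these events occurs. Fix $Y\in\mathcal C$ and put $y=2^{29}s(A-Y)$. For each $t<\tau_B$, the interval $[2^{-24}t,t]$ contains some $2^{-j}\tau_B$ with $j\ge24$. By monotonicity,

$$\Lambda_x(t)\le8C_2\Lambda_y(t).$$

This also holds for $t\ge\tau_B$, where the left side vanishes. The identity

$$(a-t)_+=\ln2\,\Big[t\log^+\frac at+\int_t^\infty\log^+\frac au\,du\Big]$$

then gives $\sum_i(x_i-t)_+\le8C_2\sum_i(y_i-t)_+$ for all $t>0$. By (F1), $\|x\|_{(k)}\le8C_2\|y\|_{(k)}$ for every $k$. Hence $N(x)\le2^{32}C_2N(A-Y)$ for every $N$. ∎

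### B.7 Proof of Corollary 4.4

Assume $A\neq0$, and let $\bar s$ be its mean singular value. We have $R_s(\tau)\le\sum_i(m+n-2i)\log^+(s_i/\tau)$. The weights are at most $2n$ and sum to at most $mn$. Using $\log^+a\le0.54a$ and $B=bmn$,

$$b\le\log^+\frac{\bar s}{\tau_B}+\frac2m\sum_i\log^+\frac{s_i}{\bar s}\le\log^+\frac{\bar s}{\tau_B}+1.08.$$

Thus $\tau_B\le4\cdot2^{-b}\bar s$. Since $b\le n/2$, also $2^{-n}s_1\le m2^{-n}\bar s\le4\cdot2^{-b}\bar s$. Apply Theorem 4.3(i) with budget $R_s(\max(\tau_B,2^{-n}s_1))\le B$, and use $N(\bar s\mathbf 1)\le N(s)$. ∎

### B.8 Proof of Lemma 4.5

Put $H=M^\top M$. Let $\lambda_j$ and $\lambda_j'$ be the ordered eigenvalues of $H$ and $H+xx^\top$, all in $[0,2]$. Define

$$D_x(g)=\sum_j\int_{\lambda_j}^{\lambda_j'}g.$$

By interlacing, these intervals have disjoint interiors, so $|D_x(g)|\le\|g\|_{L^1}$.

Fix $t>0$. Let $g$ be the derivative of $(\sqrt\lambda-t)_+$ on $[0,2]$, extended by zero. By (F1), it suffices to prove $|D_x(g)-D_{x'}(g)|\le CL^{-1/5}$ uniformly in $t$.

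The function $g$ vanishes to the left of $t^2$ and is nonincreasing to its right. Hence $\|g\|_{L^1}\le\sqrt2$ and $\|g(\cdot+a)-g\|_{L^1}\le2\sqrt{|a|}$. Its convolution $g_\eta$ with the Poisson kernel $\eta/(\pi(a^2+\eta^2))$ therefore satisfies $\|g-g_\eta\|_{L^1}\le C\sqrt\eta$. The Poisson kernel is the imaginary part of a resolvent, so the resolvent identity gives

$$\|g_\eta(P)-g_\eta(Q)\|_{\rm op}\le\eta^{-2}\|P-Q\|_{\rm op}$$

for symmetric $P,Q$. Differentiating the trace of an antiderivative of $g_\eta$ gives

$$D_x(g_\eta)=\int_0^1x^\top g_\eta(H+\theta xx^\top)x\,d\theta.$$

Replacing $H$ by $\bar H=\sum_l\frac{l-1}L\Pi_l$ changes this integral by at most $1/(L\eta^2)$. After the replacement, its value is the same for $x$ and $x'$, because an orthogonal map commuting with $\bar H$ takes $x$ to $x'$. The total difference is at most $C(\sqrt\eta+1/(L\eta^2))$. Take $\eta=L^{-2/5}$. ∎

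### B.9 Proof of Lemma 4.6

Let $S$ be uniform on $\mathcal S$, let $\Gamma$ be an independent standard Gaussian matrix, and put $\nu=\varepsilon/(4\sqrt n)$. Let $p$ be the density of $S+\nu\Gamma$. Since $\mathbb E\|\Gamma\|_{\rm op}\le2\sqrt n$, we have $\Pr(\|\nu\Gamma\|_{\rm op}\le\varepsilon)\ge1/2$. Thus

$$p(X)\ge\frac1{2\operatorname{vol}\mathcal S}.\tag{7}$$

Let $p_i$ be the marginal density of the first $i$ rows, and put $F(P)=\ln p_i(P)+\|P\|_F^2/(2\nu^2)$. This function is a logarithmic Laplace transform, so it is convex. It depends only on $s(P)$. Its gradient is $\nu^{-2}$ times a weighted average of the first $i$ rows of $S$, and so has spectral norm at most $2/\nu^2$.

Restrict $F$ to diagonal matrices. At a nonincreasing nonnegative diagonal $t$, convexity and symmetry give $2/\nu^2\ge\partial_1F\ge\dots\ge\partial_iF\ge0$. For another such diagonal $t'$, convexity and summation by parts yield

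$$F(t')-F(t)\ge\sum_j\partial_jF(t)(t_j'-t_j)\ge-\frac2{\nu^2}\max_k\big|\|t'\|_{(k)}-\|t\|_{(k)}\big|.\tag{8}$$

Fix $M=X_{<i}$ and $x=x_i$, and consider the product of shells

$$\mathcal T=\{y:\ r_{il}-1/n\le|\Pi_ly|\le r_{il}\text{ whenever }d_l>0\}.$$

Every $y\in\mathcal T$ is within $\sqrt L/n$ of an $x'$ with $|\Pi_lx'|=|\Pi_lx|$ for all $l$. Since $|x'|=|x|$, Lemma 4.5 and Eq. 8 compare $p_i(M,x')$ with $p_i(M,x)$. Between $x'$ and $y$, the gradient of $\ln p_i$ in the last row has norm at most $4/\nu^2$. Together these give

$$\ln p_i(M,y)\ge\ln p_i(M,x)-C\nu^{-2}\big(L^{-1/5}+\sqrt L/n\big)\ge\ln p_i(M,x)-Cn^{5/6}\varepsilon^{-2}.$$

Integrating the conditional density over $\mathcal T$, we obtain

$$p(x\mid M)\operatorname{vol}\mathcal T\le\exp(Cn^{5/6}\varepsilon^{-2}).\tag{9}$$

On the other hand, Eq. 3 gives $q_\omega(x\mid M)\ge\prod_l(2\pi e\,r_{il}^2/d_l)^{-d_l/2}$, with the product over $d_l>0$. Each shell contains at least a $1/n$ fraction of its ball, since $r_{il}\le1$. By Stirling's formula, a $d$-dimensional ball of radius $r$ has volume at least $(2\pi er^2/d)^{d/2}/(C\sqrt d)$. Therefore

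$$q_\omega(x\mid M)\operatorname{vol}\mathcal T\ge(Cn^{3/2})^{-L}.$$

Divide Eq. 9 by this inequality, multiply over the rows, and use Eq. 7. ∎

### B.10 Proof of Theorem 4.7

All $o(\cdot)$ terms refer to $n\to\infty$ with $b$ fixed, uniformly in the other data. Put $s=s(A)$, $E=Y-A$ and $\sigma=\Delta/\sqrt{12}$. Let $\Gamma$ be an independent standard Gaussian matrix.

*Size of the noise.* Both $E/\sigma$ and $\Gamma$ have expected spectral norm at most $(2+o(1))\sqrt n$ and expected Frobenius norm $(1+o(1))\sqrt{mn}$. All four norms have variance $O(1)$. These facts follow from the Poincaré inequality and Geman's (1980) limit theorem, applied to an $n\times n$ extension. In particular, $\Pr(\|E\|_{\rm op}>\tau)=O(1/n)$. Together with (F1) and $\|E\|_F^2\le\|E\|_1\|E\|_{\rm op}$, they give

$$c\tau N(\mathbf 1)\le\delta\le\tau N(\mathbf 1).\tag{10}$$

*Volume of an error ball.* Let $N^*$ be the dual norm. For nonincreasing $x,y\ge0$,

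$$N(x)N^*(y)\le\max(x_1\|y\|_1,\ y_1\|x\|_1).\tag{11}$$

To see this, choose nonincreasing $a,a'\ge0$ with $N^*(a)=N(a')=1$, $\langle x,a\rangle=N(x)$ and $\langle y,a'\rangle=N^*(y)$. Both are nonnegative combinations of indicators $\mathbf 1_j$ of initial segments. The product $\langle x,\mathbf 1_j\rangle\langle y,\mathbf 1_k\rangle$ is at most $\langle\mathbf 1_j,\mathbf 1_k\rangle$ times the right side of Eq. 11. Sum these inequalities and use $\langle a,a'\rangle\le1$.

Equation 11, the bound $\|\cdot\|_1\le\sqrt m\|\cdot\|_F$ and the noise estimates give $\delta\,\mathbb EN^*(\Gamma)\le(2+o(1))\sigma mn$. For the unit ball $\mathcal K$ of $N$, Urysohn's inequality (Pisier, 1989) gives $\operatorname{vol}(\mathcal K)^{1/mn}\le(1+o(1))\sqrt{2\pi e}\,\mathbb EN^*(\Gamma)/(mn)$. Hence

$$\operatorname{vol}(\delta\mathcal K)^{1/mn}\le(2+o(1))\,\Delta\sqrt{\pi e/6}.\tag{12}$$

For the Frobenius norm, direct evaluation replaces $2$ by $1$.

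*Large singular values.* If $s\ne0$, Theorem 4.3(ii), (F1) and Eq. 10 give $\sum_i(s_i\wedge\tau_B)\le Cm\tau$. Equation 2 with upper level $s_1$ gives $\Lambda_s(\tau_B)\le4B/n$. Thus

$$\Lambda_s(\tau)\le\Lambda_s(\tau_B)+\Lambda_{s\wedge\tau_B}(\tau)\le(4b+C)m.$$

The final bound is trivial for $s=0$. Let $K_j=\#\{i:s_i>2^j\tau\}$. Then $\sum_{j\ge1}K_j\le\Lambda_s(\tau)$, while $\sum1/j\to\infty$ over the range in Step 2. The chosen $\kappa$ and $K=K_{\log\kappa}$ therefore satisfy $K\log\kappa=o(m)$.

Put $Q=(m+n-2K)\sum_{i\le K}\log(s_i/(4\kappa\tau))$. By Lemma 3.1, Step 2 costs at most

$$Q+2(2K+1)\Lambda_s(\tau)+CnK\log\kappa+O(\log n)=Q+o(mn)\tag{13}$$

bits.

*Comparison with the codebook.* Suppose $\|E\|_{\rm op}\le\tau$. Put $r=N(E)+5(\tau/\kappa)N(\mathbf 1)$ and

$$\mathcal S=\{P:\ N(s(P)-s\wedge\kappa\tau)\le r,\ \ \|P\|_{\rm op}\le4\kappa\tau\}.$$

For large $n$ we have $\|X\|_{\rm op}\le1$. By (F1), $\mathcal S$ contains the spectral ball of radius $\tau/\kappa$ around $Y-Y_0$. Apply Lemma 4.6 to $\mathcal S/(2\kappa\tau)$ with $\varepsilon=1/(2\kappa^2)$. Since $\varepsilon^{-2}\le4n^{2/15}$,

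$$-\log q_{\omega(X)}(X)\le\log\operatorname{vol}\mathcal S-mn\log(2\kappa\tau)+o(mn).\tag{14}$$

Translate the spectra $t$ of $\mathcal S$ by $a=((s_i-\kappa\tau)_+)_i$. This preserves their order and decreases no factor of $J(t)$. For $i\le K<j$, it multiplies $t_i^2-t_j^2$ by at least $(1+a_i/t_i)^2$. Also $1+a_i/t_i\ge s_i/(4\kappa\tau)$ for $i\le K$. Including the factors $t_i^{n-m}$ gives $J(t+a)\ge2^QJ(t)$.

Every matrix with a translated spectrum is within $r$ of $\mathcal O(s)$, and hence within $r+\delta$ of a codeword. By (F4),

$$Q+\log\operatorname{vol}\mathcal S\le B+\log\operatorname{vol}\big((r+\delta)\mathcal K\big).\tag{15}$$

*From densities to bits.* The grid step for $X$ is $\Delta'=\Delta/(2\kappa\tau)$. Condition on $Y_0$, which is independent of the dither. For fixed $\omega$, let $Z_{ij}^\omega$ be $\Delta'$ times the sum of the conditional density of entry $(i,j)$ over its grid. The preceding entries depend only on the preceding dithers, and averaging over $\xi_{ij}$ turns this sum into an integral of the density. Thus $Z^\omega=\prod_{i,j}Z_{ij}^\omega$ has mean at most $1$. Jensen's inequality gives

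$$\mathbb E\log\Big(1+\sum_\omega Z^\omega\Big)\le1+mL\lceil\log n\rceil=o(mn).\tag{16}$$

The arithmetic code has length at most $-\log q_\omega(X)-mn\log\Delta'+\log Z^\omega+2$. The exceptional case in Step 3 has probability $O(1/n)$ and total length $O(mn\log n)$, so it contributes $o(mn)$. Equations 12–16 now bound the expected total length by

$$B+mn\,\mathbb E\log\Big[2\sqrt{\pi e/6}\,(1+r/\delta)\Big]+o(mn).$$

By Eq. 10 and $\kappa\to\infty$, we have $\mathbb Er=(1+o(1))\delta$. Jensen's inequality and $\log(4\sqrt{\pi e/6})<2.255$ finish the proof. The Frobenius norm saves one bit in Eq. 12. ∎

### B.11 Proofs of Propositions 4.8–4.10

*Proposition 4.8.* The direction $\mathrm{lmo}((1-\alpha)\widehat A+\alpha g)$ loses at most $2(1-\alpha)\|A-\widehat A\|_*$, so Theorem 4.3(i) gives the upper bound.

For the lower bound, choose one state for each stored value and apply Theorem 4.3(ii) to this codebook. There are states $A,A'$ with the same stored value and $\|A-A'\|_*\ge c\|s\wedge\tau_B\|_*$. Take $\alpha g=-(1-\alpha)(A+A')/2$. The two exact buffers are $\pm(1-\alpha)(A-A')/2$, and the rule returns the same $D$ for both. Their losses sum to $(1-\alpha)\|A-A'\|_*$. ∎

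*Proposition 4.9.* Unrolling Eq. 4 gives

$$M_k-G_k=\sum_{j<k}(1-\alpha)^{k-j}(\widehat M_j-M_j).\tag{17}$$

By Corollary 4.4, $\|\widehat M_j-M_j\|_*\le\frac\alpha2\|M_j\|_*$. Hence $\sum_k\|M_k-G_k\|_*\le\frac12\sum_k\|M_k\|_*$. Put $\lambda_k=\|G_k-\nabla f(W_k)\|_*$. Smoothness gives

$$f(W_{k+1})\le f(W_k)-\gamma\|M_k\|_*+\gamma\|M_k-G_k\|_*+\gamma\lambda_k+L_f\gamma^2/2.$$

Summing over $k$,

$$\tfrac12\sum_k\|M_k\|_*\le\frac{f(W_1)-f^\star}\gamma+\frac{TL_f\gamma}2+\sum_k\lambda_k.$$

Combine this with $\sum_k\|\nabla f(W_k)\|_*\le\frac32\sum_k\|M_k\|_*+\sum_k\lambda_k$. ∎

*Proposition 4.10.* Each storage error has spectral norm at most $5\tau=\alpha u$, so Eq. 17 gives $\|M_k-G_k\|_{\rm op}\le u$. Every singular value and every gap therefore changes by at most $2u$. For $a\ge0$,

$$\log^+\frac{a+2u}\tau\le\log^+\frac au+\log\frac{15}\alpha.$$

The coefficients in Eq. 1 sum to at most $mn$, and $\|M_k\|_{\rm op}\le2^n\tau$. Lemma 4.1 now gives the bit count.

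Put $\Phi=-\mathrm{lmo}(G_k)$ and $\Phi'=-\mathrm{lmo}(M_k)$, and write $\mathcal D(P)=\left(\begin{smallmatrix}0&P\\P^\top&0\end{smallmatrix}\right)$. Let $(s_i,x_i,y_i)$ be a singular triple of $G_k$ with $s_i>0$, and put $w=(x_i,y_i)$. Then $|(\mathcal D(M_k)-s_iI)w|\le\sqrt2u$. The component of $w$ in the nonpositive spectral subspace of $\mathcal D(M_k)$ thus has norm at most $\sqrt2u/s_i$.

The contraction $\mathcal D(\Phi')$ fixes the positive spectral subspace, and $\Phi^\top x_i=y_i$. It follows that

$$|(\Phi'-\Phi)^\top x_i|\le|(\mathcal D(\Phi')-I)w|\le2\sqrt2\,u/s_i.$$

The left side is also at most $2$, including when $s_i=0$. Sum the squares over the orthonormal basis $x_1,\dots,x_m$. ∎
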